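# Additive versus individual tolerances in multiobjective linear programming: a dimension-free comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be an efficient solution of a multiobjective linear program. Give each objective coefficient its own positive tolerance, so that $x^*$ stays efficient on the resulting box, and measure the box by the geometric mean of these tolerances. We prove that, after a volume-preserving change of units, a single additive tolerance matches the best such box up to an absolute constant factor. The constant does not depend on the number $s$ of objectives, the number $n$ of variables, or degeneracy. If the geometric mean has to be retained for each objective separately, the worst-case loss has the exact order $\log(2+\min\{n,\log s\})$. For fixed $s$ and a nondegenerate basic solution at which no objective can be spared, we obtain a polynomial-time approximation of the best box with an absolute ratio.

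Keywords: *Multiobjective linear programming, efficient point, tolerance analysis, maximum volume box, diagonal scaling.*

## 1 Introduction

Tolerance analysis [12] asks how far many coefficients of a linear program may move at once before a solution loses optimality. One common bound for all coefficients is easy to communicate, but it may be needlessly small. This led to the study of individual tolerances and of tolerance boxes of maximum volume [2, 11].

Hladík [4] extended the approach to all objective coefficients of a multiobjective linear program (MOLP). He computed an additive and a multiplicative tolerance, and in [5] a separate tolerance for each coefficient. These need not be maximal. Checking a given box is co-NP-hard [6], and Hladík and Sitarz [7] gave an exponential method for the largest admissible multiple of a given box. We ask how large a box can be when its shape is free, and how much this freedom gains over the additive tolerance.

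Consider the problem

$$\max_{x\in\mathcal M}\ Cx,\qquad \mathcal M:=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

with $C\in\mathbb R^{s\times n}$. A point $x^*\in\mathcal M$ is *efficient* if no $x\in\mathcal M$ satisfies $Cx\ge Cx^*$, $Cx\ne Cx^*$. We call an entrywise positive matrix $G$ a *tolerance matrix* if $x^*$ is efficient for every $\hat C$ with $|\hat C-C|<G$. Thus $\delta$ is a multiplicative tolerance in the sense of [4] if $\delta|G|$ is a tolerance matrix, and an additive one if $\delta ee^T$ is. The box has volume $(2\operatorname{gm}(G))^{sn}$, where $\operatorname{gm}$ is the geometric mean of the entries. Put

$$\delta^{vol}:=\sup\{\operatorname{gm}(G): G\text{ is a tolerance matrix}\},$$
$$\delta^{add}:=\sup\{\operatorname{gm}(G): G\text{ is a tolerance matrix of rank one}\}.$$

A positive matrix of rank one has the form $\delta pq^T$ with $p,q>0$ and $\operatorname{gm}(p)=\operatorname{gm}(q)=1$. Dividing the $i$-th objective by $p_i$ and taking $q_jx_j$ as new variables turns it into $\delta ee^T$. So $\delta^{add}$ is the best additive tolerance over all volume-preserving changes of units.

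Our main result, Theorem 1, is that

$$c\,\delta^{vol}\le\delta^{add}\le\delta^{vol}$$

with an absolute constant $c>0$, whenever a tolerance matrix exists. The constant we obtain is very small, and the point is its independence of the problem.

Both suprema may be infinite, for instance when an objective can be deleted and a tolerance matrix still exists. Theorems 2 and 3 remain informative in that case. They compare the boxes objective by objective and determine the order of the loss. Theorem 4 gives an algorithm for fixed $s$, a nondegenerate basic solution, and no objective that can be spared. We are not aware of an earlier comparison of $\delta^{add}$ with $\delta^{vol}$, or of an approximation guarantee for $\delta^{vol}$ with $s\ge2$.

The closest analogue concerns square matrices. Rump [10] estimated the componentwise distance to singularity, for a given box shape, by an optimally scaled condition number. There a loss linear in the dimension is unavoidable; see [14] for recent work. An entrywise comparison loses a linear factor in our setting too (Example 2).

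Several tools are borrowed. Lemma 2 is a form of Lozanovskii's factorization [8]. Lemma 3 uses conditional expectations with a discounted potential, in the spirit of [9]. The use of Cauchy variables in Section 4 comes from the Nikishin–Maurey factorization theory [13, Chapter III.H].

**Notation**

| | |
|---|---|
| $A_{i\bullet}$ | the $i$-th row of a matrix $A$ |
| $e$ | the all-ones vector |
| $\langle v\rangle$, $\operatorname{gm}(v)$ | the arithmetic and the geometric mean of the entries |
| $t^+$, $t^-$ | $\max\{t,0\}$ and $\max\{-t,0\}$ |
| $\log$, $\ln$ | the binary and the natural logarithm |
| $\mathbb E$ | expectation |

Absolute values and inequalities, including strict ones, are entrywise. Constants in $O(\cdot)$ are absolute.

## 2 Tolerances of rank one

Let $\mathcal K$ be the cone of feasible directions of $\mathcal M$ at $x^*$. For $p>0$ define

$$\mathcal P(p):=\{d\in\mathcal K: -Cd\le p\}.$$

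This is the set of directions along which the $i$-th objective loses at most $p_i$. The first part of the next lemma is the usual test for necessary efficiency, written for open boxes.

**Lemma 1.** *A matrix $G>0$ is a tolerance matrix if and only if for every $d\in\mathcal K$ there is an index $i$ with*

$$G_{i\bullet}|d|\le -C_{i\bullet}d.\tag{2}$$

*For $p,q>0$, the matrix $pq^T$ is a tolerance matrix if and only if $q^T|d|\le1$ on $\mathcal P(p)$.*

*Proof.* If $Cd+G|d|>0$ for some $d\in\mathcal K$, then $\hat C:=C+(1-\varepsilon)G\operatorname{diag}(\operatorname{sgn}d)$ satisfies $\hat Cd>0$ for small $\varepsilon>0$. Conversely, let $|\hat C-C|<G$ and $\hat Cd\ge0$ for a nonzero $d\in\mathcal K$. Then $Cd+G|d|>\hat Cd\ge0$.

For $G=pq^T$, a vector $d\in\mathcal P(p)$ with $q^T|d|>1$ violates (2) for all $i$. If $d\in\mathcal K$ violates (2) for all $i$, then $(1+\varepsilon)d/(q^T|d|)\in\mathcal P(p)$ for small $\varepsilon>0$. □

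From now on we assume that a tolerance matrix exists. By (2), $\mathcal P(p)$ then has no nonzero recession direction, so it is a polytope. If $\mathcal K$ lies in a hyperplane $d_j=0$, then $q_j$ may be arbitrarily large and Theorems 1 and 2 are trivial. We exclude this case as well.

For fixed $p$, the best matrix $pq^T$ is given by the convex program

$$\max\ \frac1n\sum_j\ln q_j\quad\text{subject to}\quad q^T|v|\le1\ \text{ for all vertices } v \text{ of }\mathcal P(p),\quad q>0.\tag{3}$$

This is the standard program for an inscribed box of maximum volume [1]. Its feasible set is nonempty and bounded, and the optimum is attained.

**Lemma 2.** *Let $q$ be optimal for (3). There is a random vector $y$, taking at most $n$ values, all in $\mathcal P(p)$, such that always $q^T|y|=1$, and $\mathbb E\,q_j|y_j|=1/n$ for all $j$. It satisfies*

$$\mathbb E\log(w^T|y|)\ge\log\operatorname{gm}(w)-\log\operatorname{gm}(q)\qquad\forall w>0.\tag{4}$$

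*Proof.* The Karush–Kuhn–Tucker conditions give $1/(nq_j)=\sum_v\theta_v|v_j|$ for all $j$, where $\theta\ge0$ is supported on active constraints. By Carathéodory's theorem, $n$ of them suffice. Multiplying by $q_j$ and summing gives $\sum_v\theta_v=1$. Let $y=v$ with probability $\theta_v$. By concavity of the logarithm,

$$\log(w^T|y|)\ge\sum_jq_j|y_j|\log(w_j/q_j),$$

and taking expectations gives (4). □

**Remark 1.** The method of [4] certifies $G$ by one vector $\lambda\ge0$, $e^T\lambda=1$, such that $\lambda^T(Cd+G|d|)\le0$ on $\mathcal K$. If $\lambda>0$, the comparison with rank one is easy. Put $p_i:=1/(s\lambda_i)$ and $q:=G^T\lambda$. Then $\lambda$ also certifies $pq^T$, and $\operatorname{gm}(pq^T)\ge\operatorname{gm}(G)$ by the inequality of arithmetic and geometric means. The next example shows that such certificates can miss the large boxes.

**Example 1.** Let $0<\varepsilon\le\frac12$, $\mathcal M=\{x:x_2\le-\varepsilon|x_1|\}$, $x^*=0$ and $C=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. Since $\max_i(-C_{i\bullet}d)=\|d\|_1$ on $\mathcal K$, the matrix $ee^T$ is a tolerance matrix.

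Suppose $\lambda$ certifies $G$, and put $q=G^T\lambda$. The directions $(\pm1,-\varepsilon)^T$ give $q_1+\varepsilon q_2+|\lambda_1-\lambda_2|\le\varepsilon$. Hence $\lambda_i\ge\frac14$, $G_{i1}\le4\varepsilon$ and $G_{i2}\le4$. Therefore $\operatorname{gm}(G)\le4\sqrt\varepsilon$.

**Example 2.** Let $\mathcal M=\{x:x\ge0\}$, $x^*=0$ and $C=-I_n$. The matrix with diagonal entries $\frac12$ and other entries $\frac1{2n}$ is certified by $\lambda=e/n$. Every tolerance matrix $pq^T$ has $\sum_ip_iq_i\le1$, because $p\in\mathcal P(p)$. So one of its diagonal entries is at most $1/n$.

## 3 Total volume

Suppose that $\delta^{add}$ is much smaller than $\operatorname{gm}(G)$. Lemma 2 then supplies directions $y$ whose gain $G|y|$ exceeds the loss $-Cy$ on average over the objectives. To contradict (2), we need one direction that does so for every objective.

We obtain it from a chain of directions of growing size, in which the gain of each step serves as the loss budget $p$ of the next. Lemma 3 prevents the directions from cancelling when they are added. Lemma 4 prevents the losses from accumulating.

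For $\tau$ uniform on $[0,1]$, real $x$ and $a\ne0$, we have

$$\mathbb E|x+\tau a|^{-1/2}\le|a|^{-1/2}\int_{-1/2}^{1/2}|t|^{-1/2}dt\le3|a|^{-1/2}.\tag{5}$$

**Lemma 3.** *Let finitely many vectors of $\mathbb R^n$, with repetitions allowed, be divided into families $Z_\ell$, $\ell\in\mathbb Z$, such that $\sum_{z\in Z_\ell}\|z\|_1\le2^{8\ell}$. Then there is a combination $d=\sum_z\tau_zz$ with all $\tau_z\in[0,1]$ such that*

$$w^T|d|\ge2^{-33-48\ell}\Big(\sum_jw_j^{1/7}|z_j|\Big)^7$$

*for every $\ell$, every $z\in Z_\ell$ and every $w\ge0$.*

*Proof.* Sums over $j$ are restricted to $z_j\ne0$. Regard

$$F_\ell:=2^{-8\ell}\sum_{z\in Z_\ell}\sum_j|z_j|^{3/2}|d_j|^{-1/2}\in[0,\infty]$$

as a function of the coefficients $\tau_z$. Let $\mathbb E_t$ denote the average over independent uniform coefficients in the families with index less than $t$, the other coefficients being fixed. By (5), $\mathbb E_{t+1}F_t\le3$ for all values of the fixed coefficients. Define

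$$\Psi_t:=\sum_{\ell\ge t}2^{t-\ell}\,\mathbb E_tF_\ell .$$

For large $t$ we have $\Psi_t=0$. The average of $\Psi_t$ over the coefficients of $Z_t$ is at most $3+\frac12\Psi_{t+1}$. So we can fix the coefficients family by family, in decreasing order of $t$, keeping $\Psi_t\le6$ for all $t$. Let $d$ be the resulting vector.

Fix $z\in Z_\ell$ and an integer $u\ge0$, and put $t:=\ell-u$. Let $r$ be the sum of $|z'|$ over all vectors $z'$ in families with index less than $t$. Then $\|r\|_1\le2^{8t}$. Changing the coefficients of these vectors moves $d_j$ by at most $r_j$. Hence $\mathbb E_tF_\ell\le6\cdot2^u$ implies

$$\sum_j|z_j|^{3/2}(|d_j|+r_j)^{-1/2}\le6\cdot2^{8\ell+u}.\tag{6}$$

Let $J_u:=\{j:z_j\ne0,\ |d_j|\le2^{-6u}|z_j|\}$. The indices with $r_j>2^{-6u}|z_j|$ contribute at most $2^{6u}\|r\|_1\le2^{8\ell-2u}$ to $\|z\|_1$. For each remaining index of $J_u$, the term in (6) is at least $2^{3u-1/2}|z_j|$. Therefore

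$$\sum_{j\in J_u}|z_j|\le(1+6\sqrt2)\,2^{8\ell-2u}\le10\cdot2^{8\ell-2u}.$$

In particular, $z_j\ne0$ implies $d_j\ne0$. The ratio $(|z_j|/|d_j|)^{1/6}$ is less than $1$ outside $J_0$ and less than $2^{u+1}$ on $J_u\setminus J_{u+1}$. Thus

$$\sum_j|z_j|^{7/6}|d_j|^{-1/6}\le2^{8\ell}\Big(1+10\sum_{u\ge0}2^{1-u}\Big)=41\cdot2^{8\ell}.$$

Hölder's inequality now gives

$$\Big(\sum_jw_j^{1/7}|z_j|\Big)^7\le w^T|d|\,\Big(\sum_j|z_j|^{7/6}|d_j|^{-1/6}\Big)^6\le41^6\,2^{48\ell}\,w^T|d|,$$

and $41^6<2^{33}$. □

Let $G>0$ be a matrix in which every row and every column has geometric mean $1$. For $y\ne0$ define

$$\sigma(y):=\log\|y\|_1,\qquad Y_i(y):=7\log\Big(\sum_jG_{ij}^{1/7}|y_j|\Big)-6\sigma(y).$$

The difference $Y_i(y)-\sigma(y)$ is the logarithm of a power mean of the $i$-th row of $G$, with weights $|y_j|/\|y\|_1$. This mean is at least the corresponding weighted geometric mean. Averaging over $i$ and using the normalization of the columns gives the first of the bounds

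$$\langle Y(y)\rangle\ge\sigma(y),\qquad|Y_i(y)-\sigma(y)|\le R:=\max_{k,j}|\log G_{kj}|.\tag{7}$$

The second holds because a mean lies between the extreme entries.

Put $\gamma:=1/500$ and $\varphi(t):=t-\gamma|t|$. The function $\varphi$ is increasing, and we apply it to vectors entrywise. For nonzero $y,y'$ define

$$S:=|\sigma(y)|+|\sigma(y')|,\qquad W_i:=\max\{Y_i(y),Y_i(y')\}-7\gamma S.\tag{8}$$

**Lemma 4.** *Let $G$ be normalized as above and let $\delta^{add}<\infty$. For every $p>0$ with $\operatorname{gm}(p)=1$ there are nonzero $y,y'\in\mathcal P(\delta^{add}p)$ such that $\langle\varphi(W)\rangle\ge0$.*

*Proof.* Let $q$ solve (3), so that $\operatorname{gm}(q)\le\delta^{add}$. Let $y$ be the random vector of Lemma 2 multiplied by $\operatorname{gm}(q)$. Then $y\in\mathcal P(\delta^{add}p)$, and (4) becomes $\mathbb E\log(w^T|y|)\ge\log\operatorname{gm}(w)$. Write $\sigma=\sigma(y)$ and $Y=Y(y)$. The choices $w=e$ and $w_j=G_{ij}^{1/7}$ give

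$$\mathbb E\sigma\ge0,\qquad\mathbb EY_i\ge-6\,\mathbb E\sigma\quad\forall i.$$

Put $\alpha:=\langle\mathbb EY\rangle$ and $\beta:=\langle\mathbb E|Y-\mathbb EY|\rangle$. By (7), $\alpha\ge\mathbb E\sigma\ge0$. Hence $(\mathbb EY_i)^-\le6\alpha$ for all $i$, and so $\langle|\mathbb EY|\rangle\le13\alpha$.

Let $y'$ be an independent copy of $y$, and put $X_i:=\max\{Y_i(y),Y_i(y')\}$. By Jensen's inequality,

$$\mu:=\mathbb E\langle X\rangle=\alpha+\tfrac12\big\langle\mathbb E|Y(y)-Y(y')|\big\rangle\ge\alpha+\tfrac12\beta\ge0 .$$

It follows that $\mathbb E\langle|Y|\rangle\le13\alpha+\beta\le13\mu$, and thus $\mathbb E\langle|X|\rangle\le26\mu$. From $\mathbb E\sigma\ge0$ and (7) we also get

$$\mathbb E|\sigma|\le2\,\mathbb E\sigma^+\le2\,\mathbb E\langle|Y|\rangle\le26\mu,$$

so $\mathbb ES\le52\mu$. Finally, $\varphi(W_i)\ge X_i-\gamma|X_i|-8\gamma S$. Therefore

$$\mathbb E\langle\varphi(W)\rangle\ge(1-442\gamma)\mu\ge0,$$

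and some outcome $(y,y')$ has the required property. □

**Theorem 1 (Total volume).** *For every problem (1) and every efficient solution that admits a tolerance matrix,*

$$c\,\delta^{vol}\le\delta^{add}\le\delta^{vol},\qquad\text{where } c=2^{-172}.$$

*Proof.* Only the first inequality needs a proof, and we may assume $\delta^{add}<\infty$. Let $G$ be a tolerance matrix. A change of units multiplies all tolerance matrices from the left and from the right by the same positive diagonal matrices. It preserves rank and the ratio $\delta^{add}/\operatorname{gm}(G)$. By scaling first the rows and then the columns, we may assume that every row and every column of $G$ has geometric mean $1$. We have to show $\delta^{add}\ge c$.

*The chain.* Fix an integer $T\ge\max\{1,2R\}$ and put $p^1:=e$. For $k=1,\dots,T$, apply Lemma 4 to $p^k$. This gives a pair of vectors in $\mathcal P(\delta^{add}p^k)$. Denote the quantities (8) of this pair by $S^k$ and $W^k$, and define $p^{k+1}$ by

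$$\log p_i^{k+1}:=\varphi(W_i^k)-\langle\varphi(W^k)\rangle\le\varphi(W_i^k).\tag{9}$$

Then $\operatorname{gm}(p^{k+1})=1$. Put

$$M_i:=\max_{1\le k\le T}\,(k+W_i^k).$$

By (7), any two entries of $W^T$ differ by at most $2R$. Their mean is at least $\langle\varphi(W^T)\rangle\ge0$. Hence $M_i\ge T-2R\ge0$ for all $i$.

For each vector $y$ of the $k$-th pair, place

$$z:=2^{k-13-\gamma S^k}y$$

in the family $Z_\ell$ with $\ell:=\lceil(k+\sigma(y))/8\rceil$. Since $S^k\ge|\sigma(y)|\ge|8\ell-k|-8$, we have

$$\|z\|_1\le2^{8\ell-12-\gamma|8\ell-k|}.$$

For every real $x$,

$$\sum_{k\in\mathbb Z}2^{-\gamma|x-k|}\le\frac2{1-2^{-\gamma}}<1500.\tag{10}$$

Each $k$ contributes two vectors, and $3000<2^{12}$. So the families satisfy the assumption of Lemma 3. Let $d\in\mathcal K$ be the combination given by that lemma.

*The gain.* For $y$, $z$ and $\ell$ as above we have $8\ell\le k+\sigma(y)+8$. Lemma 3 with $w^T=G_{i\bullet}$ gives

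$$\begin{aligned}\log(G_{i\bullet}|d|)&\ge-33-48\ell+7(k-13-\gamma S^k)+Y_i(y)+6\sigma(y)\\&\ge-172+k+Y_i(y)-7\gamma S^k.\end{aligned}$$

Maximizing over all vectors of the chain, we obtain

$$G_{i\bullet}|d|\ge c\,2^{M_i}\qquad\forall i.\tag{11}$$

*The loss.* We have $W_i^k\le M_i-k$, and $\varphi$ is increasing. So (9) gives

$$2^{k+1}p_i^{k+1}\le2^{k+1+\varphi(M_i-k)}=2\cdot2^{M_i}\,2^{-\gamma|M_i-k|}.$$

Each of the two vectors $z$ from step $k$ satisfies $-Cz\le2^{k-13}\delta^{add}p^k$. Using (10) and $M_i\ge0$, we get

$$-C_{i\bullet}d\le2^{-12}\delta^{add}\sum_{k=1}^T2^kp_i^k\le2^{-12}\delta^{add}\big(2+3000\cdot2^{M_i}\big)\le\delta^{add}\,2^{M_i}\qquad\forall i.\tag{12}$$

By Lemma 1, inequality (2) holds for some $i$. For this index, (11) and (12) give $c\le\delta^{add}$. □

We did not try to optimize $c$. The next example shows that it cannot be $1$.

**Example 3.** Let $C=\left(\begin{smallmatrix}-2&1\\-1&2\end{smallmatrix}\right)$, $\mathcal M=\{x:Cx\le0\}$ and $x^*=0$. The cone $\mathcal K$ is generated by $(2,1)^T$ and $(-1,-2)^T$. A tolerance matrix $pq^T$ satisfies

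$$p_1(2q_1+q_2)\le3,\qquad p_2(q_1+2q_2)\le3.$$

Since $(2q_1+q_2)(q_1+2q_2)\ge9q_1q_2$, we get $\delta^{add}\le1$.

Now take $G=\left(\begin{smallmatrix}3/4&3/2\\3/2&3/4\end{smallmatrix}\right)$. Inequality (2) holds with $i=1$ at $(2,1)^T$ and $(1,-1)^T$, and by convexity on the cone between them. Likewise it holds with $i=2$ on the rest of $\mathcal K$. Hence $\delta^{vol}\ge3/\sqrt8>1$.

## 4 Volumes of single objectives

Theorem 1 may shrink the tolerances of one objective and enlarge those of another. In this section such an exchange is not allowed. Put

$$\Lambda:=\log\big(2+\min\{n,\log s\}\big).$$

**Theorem 2 (Single objectives).** *There is an absolute constant $c_1>0$ with the following property. Let $G$ be a tolerance matrix and $p_i:=\operatorname{gm}(G_{i\bullet})$. Then there is a tolerance matrix $pq^T$ with $\operatorname{gm}(q)\ge c_1/\Lambda$.*

Thus every row keeps at least the fraction $c_1/\Lambda$ of its geometric mean.

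*Proof.* Let $q$ solve (3) and put $g:=1/\operatorname{gm}(q)$. Change the units so that $p$ and $q$ become all-ones vectors. The entries of $G$ then have the form $g\,w_{ij}$, where every row of $(w_{ij})$ has geometric mean $1$. Lemma 2 gives a random $y\in\mathcal P(e)$ with $\|y\|_1=1$ and $\mathbb E|y_j|=1/n$. We have to show $g=O(\Lambda)$.

First we find values $y^k$ of $y$ and weights $\theta_k>0$, with $\sum_k\theta_k\le1$, such that $a:=\sum_k\theta_k|y^k|$ satisfies

$$\sum_jw_{ij}^{1/3}a_j\ge2^{-6}\quad\forall i,\qquad H:=\sum_k\theta_k\log(1/\theta_k)=O(\Lambda).\tag{13}$$

If $n\le\log s$, take the distribution of $y$. Then $a=e/n$ and $H\le\log n$, and (13) follows from the inequality of arithmetic and geometric means.

Let $n>\log s$. For integers $u\ge0$ put $J_{iu}:=\{j:w_{ij}^{1/3}\ge2^{2u-4}\}$. Then

$$\log w_{ij}^{1/3}<-4+2\,\#\{u:j\in J_{iu}\}.$$

The left-hand side has mean zero over $j$, so $\sum_u\#J_{iu}>2n$. Hence for each $i$ there is $u=u(i)$ with $\#J_{iu}\ge2^{-u}n$. The random variable $\sum_{j\in J_{iu}}|y_j|$ lies in $[0,1]$ and has mean at least $2^{-u}$.

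For every value $u$ that occurs, draw $T_u:=\lceil2^{u+3}\ln(2s)\rceil$ independent copies of $y$. By the Chernoff bound, the sample mean of the variable belonging to $i$ is below $2^{-u-1}$ with probability at most $\exp(-2^{-u}T_u/8)\le1/(2s)$. Fix samples for which this happens for no $i$, and give each member of the $u$-th sample the weight $2^{-u-1}/T_u$. Then

$$\sum_jw_{ij}^{1/3}a_j\ge2^{2u(i)-4}\big(2^{-u(i)-1}\big)^2=2^{-6},\qquad H\le\sum_{u\ge0}2^{-u-1}(u+1+\log T_u)=O(\Lambda).$$

This proves (13).

Next, let $\xi_k$ be standard Cauchy variables and let $\tau,\tau'$ be uniform on $[0,1]$, all independent. Put

$$v:=\sum_k\theta_k\xi_k^+y^k,\qquad v':=\sum_k\theta_k\xi_k^-y^k,\qquad d:=\tau v+\tau'v'.$$

Then $d\in\mathcal K$ and $-C_{i\bullet}d\le\sum_k\theta_k|\xi_k|$ for all $i$.

By stability of the Cauchy law, $v_j-v_j'$ is distributed as $a_j\xi_1$. One of $|v_j|,|v_j'|$ is at least $\frac12|v_j-v_j'|$, and $\mathbb E|\xi_1|^{-1/2}=\sqrt2$. So (5) gives $\mathbb E|d_j|^{-1/2}\le6a_j^{-1/2}$ whenever $a_j>0$. Since $\|a\|_1\le1$, with probability at least $\frac34$ we have

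$$\sum_{j:\,a_j>0}a_j^{3/2}|d_j|^{-1/2}\le24.\tag{14}$$

The probability of $|\xi_k|>t$ is at most $1/t$. So with probability at least $\frac34$ we have $|\xi_k|\le4/\theta_k$ for all $k$. The sum of those terms $\theta_k|\xi_k|$ for which $|\xi_k|\le4/\theta_k$ has expectation

$$\frac1\pi\sum_k\theta_k\ln(1+16/\theta_k^2)=O(1+H).$$

With probability at least $\frac34$ it is at most four times this value.

Some outcome lies in all three events. For it, $-C_{i\bullet}d=O(\Lambda)$ for all $i$. By (13), (14) and Hölder's inequality,

$$2^{-18}\le\Big(\sum_jw_{ij}^{1/3}a_j\Big)^3\le24^2\sum_jw_{ij}|d_j|=\frac{24^2}{g}\,G_{i\bullet}|d|\qquad\forall i.$$

Lemma 1 now gives $g=O(\Lambda)$. □

**Remark 2.** For few objectives, the elementary bound $\operatorname{gm}(q)\ge1/(2s^2)$ is numerically better. Let $v^i$ maximize $G_{i\bullet}|d|/p_i$ on $\mathcal P(p)$, with value $R_i$. Take $d=\frac1s\sum_i\tau_iv^i\in\mathcal P(p)$ with independent uniform $\tau_i\in[0,1]$. By the triangle inequality, the event $G_{i\bullet}|d|\le p_i$ has probability at most $2s/R_i$. By Lemma 1, one of these events always occurs. So $R_i\le2s^2$ for some $i$, and we may take $q^T=G_{i\bullet}/(p_iR_i)$.

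The factor $\Lambda$ cannot be removed. The exchange between objectives is therefore necessary for the constant in Theorem 1.

**Theorem 3 (Sharpness).** *There is an absolute constant $c_2$ with the following property. For all $s$ and $n$ there are a problem (1), an efficient solution and a tolerance matrix $G$ such that every tolerance matrix $pq^T$ with $p,q>0$ satisfies*

$$p_i\operatorname{gm}(q)\le\frac{c_2}{\Lambda}\operatorname{gm}(G_{i\bullet})\quad\text{for some } i.$$

*Proof.* Let $N$ be the largest power of two with $N^2\le n$ and $(N^2+1)^{N-1}\le s$; possibly $N=1$. Put $h:=\sum_{k=1}^N1/k$. By maximality of $N$ we have $\min\{n,\log s\}=O(N^2)$, so $\Lambda=O(h)$.

Label each coordinate $j$ by a pair $(u,v)\in\{1,\dots,N\}^2$, using every pair at least once and at most $2n/N^2$ times. Let $Q$ be a Hadamard matrix of order $N$, and let $\rho(u,k)\in\{1,\dots,N\}$ be congruent to $u-k$ modulo $N$. Define $f^1,\dots,f^N\in\mathbb R^n$ by

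$$f_j^k:=N\,Q_{vk}/\rho(u,k).$$

These vectors are linearly independent, as one sees by fixing $u$. Let $\mathcal M$ be the cone they generate and let $x^*=0$. Choose $C$ with $C_{i\bullet}f^k=-1$ for all $i,k$.

Let $t\ge0$, $e^Tt=1$, and $x(t):=\sum_kt_kf^k$. We claim that for every $r>0$, at most $6n/r$ coordinates satisfy $|x_j(t)|>r$. Call $u$ exceptional if $Nt_k/\rho(u,k)>r$ for some $k$. There are at most $\sum_kNt_k/r=N/r$ exceptional values. For fixed $u$, the mean of $x_j(t)^2$ over $v$ equals $\sum_k(Nt_k/\rho(u,k))^2$. Summed over the nonexceptional $u$, this is at most

$$\sum_k(Nt_k)^2\sum_{\rho\ge\max\{1,\,Nt_k/r\}}\rho^{-2}\le2Nr .$$

By Chebyshev's inequality, the fraction of labels with $|x_j(t)|>r$ is at most $1/r+2/r$. The claim follows. Consequently

$$\ln\operatorname{gm}(e+|x(t)|)\le\big\langle|x(t)|^{1/2}\big\rangle\le\int_0^\infty\min\{1,6/r^2\}\,dr<5.$$

The unit simplex contains at most $(N^2+1)^{N-1}$ points $t$ whose coordinates are multiples of $1/N^2$. For each of them, give $G$ a row with entries

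$$G_{ij}:=\frac1{2n\,(1+|x_j(t)|)},$$

and repeat rows until there are $s$ of them. Every row has geometric mean at least $\exp(-5)/(2n)$.

Each point $t'$ of the simplex is within $\ell_1$-distance $1/N$ of such a point $t$. As $|f_j^k|\le N$, we have $|x(t')|\le e+|x(t)|$. The row $i$ belonging to $t$ thus satisfies $G_{i\bullet}|x(t')|\le1=-C_{i\bullet}x(t')$. By Lemma 1, $G$ is a tolerance matrix.

Finally, let $pq^T$ be a tolerance matrix and let $p_i$ be the least entry of $p$. Then $p_if^k\in\mathcal P(p)$, so $p_iq^T|f^k|\le1$ for all $k$. Averaging over $k$ gives $p_i\,h\,e^Tq\le1$. Therefore

$$p_i\operatorname{gm}(q)\le\frac1{nh}\le\frac{2\exp(5)}h\operatorname{gm}(G_{i\bullet}).\qquad\square$$

## 5 Computing the tolerances

Theorem 1 replaces a search over $sn$ individual tolerances by a search over the $s$ entries of $p$, followed by the convex program (3). We say that *no objective can be spared* if for each $i$ some feasible point is strictly better than $x^*$ in all objectives other than the $i$-th.

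**Theorem 4 (Computation).** *Let $s$ be fixed and the data rational. Suppose that $x^*$ is a nondegenerate basic solution admitting a tolerance matrix, and that no objective can be spared. Then $\delta^{vol}<\infty$, and one can compute in polynomial time a tolerance matrix $pq^T$ with*

$$\operatorname{gm}(pq^T)\ge\tfrac14\,\delta^{add}\ge\tfrac c4\,\delta^{vol}.$$

*Proof.* The cone $\mathcal K$ is given by $n$ linearly independent inequalities. For each $i$, the set of $d\in\mathcal K$ with $C_{k\bullet}d>0$ for all $k\ne i$ is nonempty, and hence has interior points. So for all $i,j$, one of the two systems

$$d\in\mathcal K,\qquad C_{k\bullet}d\ge1\ \ \forall k\ne i,\qquad\pm d_j\ge1$$

is solvable, and it has a solution of polynomial size. For this $d$, inequality (2) can hold only with the index $i$. Thus $G_{ij}\le-C_{i\bullet}d$ for every tolerance matrix $G$. The vertices of $\mathcal P(e)$ also have polynomial size. We can therefore compute a polynomially bounded integer $L$ such that all entries of all tolerance matrices are at most $2^L$, and $2^{-L}ee^T$ is a tolerance matrix. In particular, $\delta^{vol}<\infty$.

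In the definition of $\delta^{add}$ it suffices to consider matrices $pq^T$ with geometric mean at least $2^{-L}$. Any two entries of such a matrix have ratio at most $2^{2snL}$. Scale $p$ so that its least entry is $1$, and scale $q$ inversely. Rounding the entries of $p$ down to powers of two keeps a tolerance matrix and loses at most a factor of $2$. So it suffices to try the $(2snL+1)^s$ vectors

$$p\in\{1,2,4,\dots,2^{2snL}\}^s.$$

For each of them, $\mathcal P(p)$ is given by $n+s$ inequalities in $n$ variables. Its at most $\binom{n+s}s$ vertices can be listed in polynomial time. Put $r_j:=\max_{d\in\mathcal P(p)}|d_j|$. By Lemma 2, the optimum of (3) satisfies $1/(nr_j)\le q_j\le1/r_j$. The ellipsoid method [3] therefore finds in polynomial time a rational feasible $q$ whose geometric mean is at least half the optimal one. We return the best pair found. The last inequality of the statement is Theorem 1. □

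If the proportions $p$ between the objectives are prescribed, no search over $p$ is needed. By Theorem 2, the single program (3) then determines, within a factor $O(\Lambda)$, the supremum of those $\delta$ for which some tolerance matrix has $\operatorname{gm}(G_{i\bullet})\ge\delta p_i$ for all $i$.

**Example 4.** In the example of [4] we have

$$C=\begin{pmatrix}2.5&2\\3.5&0.65\end{pmatrix},\qquad\mathcal K=\{d:3d_1+4d_2\le0,\ 3d_1+d_2\le0\}.$$

The additive tolerance computed there is about $0.7161$, and the maximal one is $\frac78$. Take $p=e$. The nonzero vertices of $\mathcal P(e)$ are

$$\tfrac27(1,-3)^T,\qquad\tfrac{20}{241}(-4,3)^T,\qquad-\tfrac1{215}(54,40)^T.$$

Program (3) gives $q=(\frac74,\frac7{12})^T$. So in both objectives the first coefficient has tolerance $\frac74$ and the second has tolerance $\frac7{12}$. After the corresponding change of units, this is the additive tolerance $7/\sqrt{48}\simeq1.0104$.
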